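# Convex Lexicographic Optimization at a Depth-Independent Cost per Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lexicographic problems, the multilevel form of simple bilevel problems. Here $m$ convex objectives are minimized in order of priority, and each level may concede a tolerance of at most $\epsilon$. Errors can be amplified at every level. We show that the amplification stops if the algorithm chooses the tolerances well.

For $1$-Lipschitz objectives on a Euclidean domain of diameter $1$, our online first-order method spends $\exp(O(1/\epsilon^2))$ oracle calls per level, whatever the depth and the dimension. Each call evaluates the objectives seen so far. The method changes its solution only $O(1/\epsilon^2)$ times. Conversely, for small $\epsilon$, high dimension and $m\ge1/\epsilon^2$, every randomized method that queries inside the domain needs $\exp(\Omega(1/\epsilon^2))$ calls, even for smooth objectives and weak solutions. Finally, we show that deterministic online rules in a Banach space can keep a depth-independent Slater margin for every $\epsilon$ exactly when the space is super-reflexive.

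## 1 Introduction

Let $f_1,\dots,f_m$ be convex functions on a compact convex set $\mathcal Z\subset\mathbb R^n$. We consider the problem

$$\operatorname*{lex\,min}_{x\in\mathcal Z}\ \big(f_1(x),\dots,f_m(x)\big),\tag{1}$$

where each objective is minimized over the solutions of the preceding levels. The case $m=2$ is simple bilevel optimization. Its standard motivations, lexicographic optimization and lifelong learning, place no bound on $m$, since every new priority or task adds a level.

Zhang, Chen, Xu and Zhang (2024) proved two facts about $m=2$. Zero-respecting first-order methods cannot approximate the optimal value of the second level. They can, however, find a weak solution at nearly the single-level cost, by estimating the optimal value of the first level and turning it into a constraint. The first fact prevents us from iterating the second: a third level would need precisely the value that cannot be estimated.

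The classical remedy is to let each level concede a tolerance (see Miettinen, 1999). For thresholds $\tau=(\tau_1,\dots,\tau_m)$, put $\mathcal Z_0=\mathcal Z$ and

$$v_k=\min_{x\in\mathcal Z_{k-1}}f_k(x),\qquad \mathcal Z_k=\{x\in\mathcal Z_{k-1}:f_k(x)\le\tau_k\}.\tag{2}$$

We call $\tau$ *$\epsilon$-admissible* if $v_k\le\tau_k\le v_k+\epsilon$ for all $k$. A point $x\in\mathcal Z$ is

- *$\epsilon$-optimal* if $x\in\mathcal Z_m$ for some $\epsilon$-admissible $\tau$;
- *$\epsilon$-weak optimal* if, for some $\epsilon$-admissible $\tau$, we have $f_k(x)\le v_k+\epsilon$ for all $k$.

The first notion implies the second. For $m=2$, the second is the $(\epsilon,\epsilon)$-weak optimality of Zhang et al.

Tolerances make the problem solvable, but the sets $\mathcal Z_k$ become badly conditioned. Each level can use up all but a fraction of order $\epsilon$ of the slack left by its predecessors. This suggests that the required precision, and hence the dimension-free cost, is exponential in $m$. Our main result is that this growth ends after $\Theta(1/\epsilon^2)$ levels.

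We take $\mathcal Z$ to have Euclidean diameter at most $1$ and study two settings: **(a)** the objectives are $1$-Lipschitz; **(b)** they are $1$-Lipschitz and $1$-smooth. An oracle call evaluates the objectives and their subgradients at one point of $\mathcal Z$. The bounds are expressed through

$$\kappa_a(m,\epsilon)=\max_{k\in\{1,\dots,m\}}\Big(\frac{a}{\epsilon\sqrt k}\Big)^{k}\ \le\ \exp\Big(\frac{a^2}{2e\,\epsilon^2}\Big).\tag{3}$$

Let $c=2^{-15}$ and $C=2^{13}$. For $\epsilon\le c$ and high dimension, a randomized algorithm that finds an $\epsilon$-optimal solution needs

1. more than $\kappa_c^2$ calls in setting (a);
2. more than $\kappa_c^{1/2}$ calls in setting (b).

In every dimension, our deterministic method finds one with

1. $O(m\,\kappa_C^2\log\kappa_C)$ calls in setting (a);
2. $O(m\,\kappa_C^{1/2}\log\kappa_C)$ calls in setting (b).

The right side of (3) does not involve $m$, so for fixed $\epsilon$ the number of calls is at most linear in the depth. Our contributions are the following.

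- We give an online method whose number of calls per level is independent of the depth and the dimension. Even on an infinite sequence of objectives, it changes its solution only $O(1/\epsilon^2)$ times (Theorems 5.1 and 5.2).
- We prove a lower bound of the same form at every depth. It shows that the exponent $1/\epsilon^2$ is optimal, also for weak solutions (Theorem 4.1).
- We show that every Lipschitz instance has an $\epsilon$-optimal solution that survives all perturbations of the objectives of size $\exp(-O(1/\epsilon^2))$. For deep hierarchies the order of this exponent is sharp (Corollary 5.1).
- We characterize the Banach spaces in which deterministic online rules achieve depth-independent conditioning, and we find the sharp exponent in $\ell_p$ for $1<p<\infty$ (Theorem 6.1).

## 2 Related work

**Simple bilevel and multilevel problems.** Non-asymptotic methods for two levels include those of Jiang et al. (2023), Cao et al. (2024), Wang et al. (2024) and Zhang et al. (2024). We use the bisection procedure of the last paper, which builds on Nesterov (2018, Section 2.3), as a subroutine. For more levels, Cabot (2005) and Shafiei et al. (2021) prove convergence under additional conditions on the objectives and the parameter sequences. Linear problems can be reduced to one weighted sum (Sherali and Soyster, 1983), with weights that vary geometrically across the levels. We know of no earlier per-level bound for general convex hierarchies that is uniform in both depth and dimension.

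**Approximation and stability of leximin solutions.** In leximin problems the objective values are sorted before they are compared. Our $\epsilon$-optimality is the fixed-priority version of the additive notion studied there by Henzinger et al. (2022), Hartman et al. (2023) and Abernethy et al. (2024). Hartman et al. reduce it to a solver that returns feasible, nearly optimal points of each subproblem. Our concern is the cost of such a solver.

Diana et al. (2021) exhibit instability with three objectives and note that it compounds with more. They obtain efficient algorithms for a weaker notion, in which the tolerance may vary from point to point. Lemma 1 of Abernethy et al. implies that, for bounded values, minimizing an exponential loss to precision $m^{-O(1/\epsilon)}$ yields an approximate leximin solution. That argument relies on the sorting, and its precision still depends on $m$.

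**Techniques.** Counting updates with a bounded potential goes back to the perceptron (Novikoff, 1962). Our idle and active levels resemble the lazy and update rounds of Hardt and Rothblum (2010). The additional step here is to charge the loss of strict feasibility to the same potential.

The lower bound combines a chain of linear objectives with the hard function of Nemirovski and Yudin (1983). We smooth that function locally, following Guzmán and Nemirovski (2015), and randomize it in the manner of Woodworth and Srebro (2017). Section 6 parallels the connection between online learning and uniform convexity found by Srebro et al. (2011).

## 3 Preliminaries

The norm is Euclidean unless stated otherwise, and $0<\epsilon\le1$.

**Assumption 3.1 (Lipschitz instances).** The set $\mathcal Z$ is nonempty, compact and convex, with diameter at most $1$. Each $f_k:\mathbb R^n\to\mathbb R$ is convex, and its subgradients on $\mathcal Z$ have norm at most $1$.

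**Assumption 3.2 (smooth instances).** Assumption 3.1 holds, and each $f_k$ has a $1$-Lipschitz gradient.

Other constants are handled by rescaling. For diameter $D$ and a $C_k$-Lipschitz objective, the tolerance at level $k$ becomes $\epsilon C_kD$. If the objective is also $L_k$-smooth, the smooth results apply with tolerance $\epsilon\max\{C_kD,L_kD^2\}$.

**Assumption 3.3 (algorithm class).** The algorithm knows $\mathcal Z$. A call at $x\in\mathcal Z$ returns the value and a subgradient of each objective at $x$. The queries and the output are arbitrary measurable functions of a random seed and the earlier answers. Only oracle calls are counted.

A point $x\in\mathcal Z$ is $\epsilon$-optimal if and only if no $y\in\mathcal Z$ improves some $f_k$ by more than $\epsilon$ without worsening one of $f_1,\dots,f_{k-1}$. For one direction, such a $y$ would lie in $\mathcal Z_{k-1}$. For the other, take $\tau_k=f_k(x)$.

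The quantity that governs the cost is the Slater constant of the thresholds.

**Definition 3.1 (margin).** The margin of $\tau$ is $\max_{x\in\mathcal Z}\min_k\,(\tau_k-f_k(x))$.

Finally, as a function of real $k>0$, the expression $(a/(\epsilon\sqrt k))^k$ increases up to $k=a^2/(e\epsilon^2)$ and decreases afterwards. This proves the inequality in (3). Taking $k=\lfloor a^2/(4\epsilon^2)\rfloor$ gives $\kappa_a(m,\epsilon)\ge2^k$ whenever $1\le k\le m$.

## 4 Deep hierarchies are exponentially hard

We first show how linear objectives amplify errors. Let $H$ be a continuous convex function on a compact convex set $\mathcal Y$, with minimum $H^*$. Given $k\ge1$ and $h>0$, let $\mathcal Z=[0,h]^{k-1}\times\mathcal Y$, with points $x=(\xi_2,\dots,\xi_k,\zeta)$. Define

$$w_j=(\epsilon/h)^{j-1},\qquad f_1(x)=H(\zeta)+\sum_{j=2}^kw_j\xi_j,\qquad f_j(x)=-\xi_j\quad(2\le j\le k).\tag{4}$$

**Lemma 4.1.** *For the objectives (4), every $\epsilon$-admissible $\tau$ and every $x\in\mathcal Z_k$,*

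$$\big(\tau_1-f_1(x)\big)+\big(H(\zeta)-H^*\big)\le\Delta:=\epsilon(\epsilon/h)^{k-1}.$$

*In particular, $H(\zeta)-H^*\le\Delta$ on $\mathcal Z_k$, and the margin is at most $\Delta$.*

Each level of this chain needs its own direction. A Euclidean domain of diameter $1$ accommodates $k$ directions only with $h=O(1/\sqrt k)$, which is the source of the factor $\sqrt k$ in (3). Hiding one bit in $H$ at accuracy $\Delta$ gives the lower bound.

**Theorem 4.1.** *Let $\epsilon\le c=2^{-15}$, $m\ge1$ and $\kappa=\kappa_c(m,\epsilon)$. Each of the following holds on a suitable domain, of dimension depending on $m$ and $\epsilon$, for every algorithm satisfying Assumption 3.3.*

1. *With at most $\kappa^2$ calls, the algorithm fails to find an $\epsilon$-optimal solution of some Lipschitz instance with probability at least $2/5$.*
2. *With at most $\kappa^{1/2}$ calls, it fails in the same way on some smooth instance.*

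*If $m\ge3$, both statements hold for $\epsilon$-weak optimal solutions with $\kappa=\kappa_c(m-2,\epsilon)$.*

For $m\ge1/\epsilon^2$ and $\epsilon\le c/2$, all of these bounds are $\exp(\Omega(1/\epsilon^2))$. In the hard instances, $f_2,\dots,f_m$ are linear and known to the algorithm. The proofs are in Appendix A.

## 5 A method with depth-independent cost per level

### 5.1 The proposed algorithm

The natural way to keep a large margin is to concede the full tolerance at every level. This fails.

**Remark 5.1.** Let $\epsilon\le1/5$ and $\mathcal Z=\{x\in\mathbb R^m_{\ge0}:\sum_jx_j\le1/2\}$. Take $f_1=-2\epsilon x_1$ and $f_k=2\epsilon(2x_{k-1}-x_k)$ for $k\ge2$. The rule $\tau_k=v_k+\epsilon$ gives $v_k=-\epsilon$, attained at $e_k/2$, and hence $\tau_k=0$. A point with slack $\gamma$ in every constraint has $x_1\ge\gamma/(2\epsilon)$ and $x_k\ge2x_{k-1}$. Therefore $\gamma\le\epsilon2^{1-m}$.

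Instead, we choose thresholds so that every loss of margin forces a bounded potential to rise.

**Definition 5.1.** Let $\mathcal Z$ be a compact convex subset of a normed space. A continuous convex function $\omega:\mathcal Z\to[0,K]$ is a *$(K,r)$-potential* if, for all $x,y\in\mathcal Z$,

$$\|x-y\|\le r\max\Big\{1,\ \frac{\omega(x)+\omega(y)}2-\omega\Big(\frac{x+y}2\Big)\Big\}.$$

Under Assumption 3.1, the function $\omega(x)=K\|x-x_0\|^2$ with $x_0\in\mathcal Z$ is a $(K,2/\sqrt K)$-potential, by the parallelogram law.

The algorithm keeps an *anchor* $\bar x$. The anchor has slack $\gamma$ in every constraint and nearly minimizes $\omega$ over the current feasible set. If it is already good for the next objective, we choose a loose threshold and lose no slack. Otherwise we choose a tight threshold and move the anchor.

**Algorithm 1 (Anchored Thresholds).** The inputs are $\epsilon$ and a $(K,r)$-potential $\omega$. Start with $\bar x\in\arg\min_{\mathcal Z}\omega$ and $\gamma=r$. For $k=1,2,\dots$:

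1. Find $u\in\mathcal Z_{k-1}$ with $\hat v:=f_k(u)\le v_k+\epsilon/8$.
2. *Idle level.* If $f_k(\bar x)+\gamma\le\hat v+3\epsilon/4$, set $\tau_k=\hat v+3\epsilon/4$ and go to the next level.
3. *Active level.* Otherwise let
$$t_i=\hat v+(1+2^{-i})\epsilon/4,\qquad S_i=\{x\in\mathcal Z_{k-1}:f_k(x)\le t_i\}.$$
For $i=0,1,\dots$, find $y_i\in S_i$ with $\omega(y_i)\le\min_{S_i}\omega+1/2$. Stop at the first $i$ for which $\omega(y_{i+1})\le\omega(y_i)+1$.
4. Set $\tau_k=t_i$ and $y=y_{i+1}$, and update
$$\theta=\frac{t_i-t_{i+1}}{\|\bar x-y\|+r+\epsilon},\qquad \bar x\leftarrow(1-\theta)y+\theta\bar x,\qquad\gamma\leftarrow\theta\gamma.$$

The new anchor needs slack in the new constraint, but it must also nearly minimize $\omega$. Step 3 finds a threshold at which both are possible. Each unsuccessful trial halves the available slack and raises the potential by a constant, so the total loss from all trials is $2^{O(K)}$.

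**Theorem 5.1 (margin).** *Let $\mathcal Z$ be a nonempty compact convex subset of a normed space, and let $f_1,f_2,\dots$ be convex and $1$-Lipschitz on $\mathcal Z$. Algorithm 1 completes every level. After level $k$, with $A$ the number of active levels so far:*

1. *We have $v_j+\epsilon/4\le\tau_j\le v_j+7\epsilon/8$ and $f_j(\bar x)\le\tau_j-\gamma$ for all $j\le k$. Thus $\bar x$ is $\epsilon$-optimal for the first $k$ levels.*
2. *The slack satisfies $\gamma\ge r\,e^{-2K}(8+24r/\epsilon)^{-A}$.*
3. *If $r\le\epsilon/12$, then $A\le K$.*

### 5.2 Subroutines and total complexity

Steps 1 and 3 require exactly feasible points. We obtain them by running the bisection of Zhang et al. (2024) and then moving slightly toward a Slater point. Put

$$T(\delta)=\delta^{-2}\log(2/\delta)\ \text{ in setting (a)},\qquad T(\delta)=\delta^{-1/2}\log(2/\delta)\ \text{ in setting (b)}.$$

**Lemma 5.1.** *Let $\mathcal Z$ be as in Assumption 3.1. Let $g_0,\dots,g_l$ be convex, with subgradients of norm at most $2$ on $\mathcal Z$, and $2$-smooth in setting (b). Let $\alpha,\beta\in(0,1]$, and suppose we know $s\in\mathcal Z$ with $g_j(s)\le-\beta$ for all $j\ge1$. Then $O(T(\alpha\beta/3))$ calls suffice to find a point of $F=\{x\in\mathcal Z:g_j(x)\le0,\ j\ge1\}$ at which $g_0\le\min_Fg_0+\alpha$.*

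**Theorem 5.2 (total complexity).** *Suppose Assumption 3.1 or 3.2 holds. Run Algorithm 1 with $\omega=K\|x-x_0\|^2$ and $r=2/\sqrt K$, using Lemma 5.1 in Steps 1 and 3.*

1. *Let $K=\min\{m,\lceil576/\epsilon^2\rceil\}$ and $\kappa=\kappa_C(m,\epsilon)$ with $C=2^{13}$. The algorithm returns an $\epsilon$-optimal solution and thresholds of margin at least $1/\kappa$. It makes $O(m\kappa^2\log\kappa)$ calls on Lipschitz instances and $O(m\kappa^{1/2}\log\kappa)$ calls on smooth instances.*
2. *Let $K=\lceil576/\epsilon^2\rceil$. On any finite or infinite sequence of objectives, each level takes $\exp(O(1/\epsilon^2))$ calls, and the anchor changes at most $K$ times. Level $k$ accesses only $f_1,\dots,f_k$, and no threshold is ever revised.*

*All implied constants are absolute.*

### 5.3 Stability of the solution

The margin also limits how far instability can compound across levels.

**Corollary 5.1.** *There are absolute constants $c_1,C_1>0$ with the following properties.*

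1. *Every Lipschitz instance, of any depth and dimension, has a point that is $\epsilon$-optimal for all continuous objectives $\tilde f_1,\dots,\tilde f_m$ with $\max_k\sup_{\mathcal Z}|\tilde f_k-f_k|\le\exp(-C_1/\epsilon^2)$. Algorithm 1 finds such a point.*
2. *If $\epsilon\le2^{-15}$ and $m\ge1/\epsilon^2$, there are two Lipschitz instances with linear objectives on a common domain that differ by at most $\exp(-c_1/\epsilon^2)$ and share no $\epsilon$-weak optimal solution.*

The proofs for this section are in Appendix B.

## 6 The geometry of depth independence

We now ask which property of the norm is responsible for these results. Let $X$ be a real Banach space. An *online rule* on $\mathcal Z\subset X$ chooses each $\tau_k$ as a deterministic function of $f_1,\dots,f_k$, with unlimited computation.

Let $\gamma_X(\epsilon)$ be the supremum of all $\gamma\ge0$ with the following property. On every nonempty compact convex $\mathcal Z\subset X$ of diameter at most $1$, some online rule produces $\epsilon$-admissible thresholds of margin at least $\gamma$ for every finite sequence of convex $1$-Lipschitz objectives.

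A positive margin is necessary for working at finite precision. If thresholds remain admissible when every objective is raised by $\delta$, then their margin is at least $\delta$.

**Theorem 6.1.**

1. *We have $\gamma_X(\epsilon)>0$ for all $\epsilon\in(0,1]$ if and only if $X$ is super-reflexive. Otherwise $\gamma_X(\epsilon)=0$ for every $\epsilon\le1/24$.*
2. *For $1<p<\infty$ and $\epsilon\le1/4$, with constants depending only on $p$,*
$$\gamma_{\ell_p}(\epsilon)=\exp\big(-\Theta(\epsilon^{-\max\{2,p\}})\big).$$
*The upper bound on the margin in this part also holds for rules that see all objectives in advance.*

The quantity $\epsilon^{-\max\{2,p\}}$ is the dimension-free oracle complexity of one Lipschitz convex problem on an $\ell_p$ ball (Nemirovski and Yudin, 1983). In these spaces, then, the logarithm of the inverse margin for arbitrarily many levels has the same order as the number of queries for a single level. The proof is in Appendix C.

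## 7 Conclusion and future work

Under our normalization, the conditioning of a Euclidean convex hierarchy can deteriorate for $\Theta(1/\epsilon^2)$ levels. With suitable tolerances it deteriorates no further. This yields a first-order method with a depth-independent number of calls per level, and the exponent $1/\epsilon^2$ cannot be improved.

The results have several limits. Our solutions are optimal relative to tolerances chosen by the algorithm, and they need not be close to the exact lexicographic optimum. The upper and lower bounds differ in the constant inside $\kappa$, by a logarithm, and by a factor $m$. We do not determine the exact dependence on $m$ once $m$ exceeds $\exp(\Theta(1/\epsilon^2))$. Counting the evaluations of each objective separately costs at most another factor $m$. Finally, we do not know whether super-reflexivity is necessary for rules that see all objectives in advance.

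## References

- J. Abernethy, R. E. Schapire and U. Syed (2024). Lexicographic optimization: algorithms and stability. arXiv:2405.01387.
- K. Ball, E. Carlen and E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- S. Bubeck (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*
- A. Cabot (2005). Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.*
- J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari (2024). An accelerated gradient method for convex smooth simple bilevel optimization. *NeurIPS*.
- E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth and S. Sharifi-Malvajerdi (2021). Lexicographically fair learning: algorithms and generalization. arXiv:2102.08454.
- P. Enflo (1972). Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.*
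- C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- M. Hardt and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- E. Hartman, A. Hassidim, Y. Aumann and E. Segal-Halevi (2023). Leximin approximation: from single-objective to multi-objective. arXiv:2303.12506.
- M. Henzinger, C. Peale, O. Reingold and J. H. Shen (2022). Leximax approximations and representative cohort selection. *FORC*.
- R. C. James (1972). Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69.
- R. Jiang, N. Abolfazli, A. Mokhtari and E. Yazdandoost Hamedani (2023). A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. *AISTATS*.
- K. Miettinen (1999). *Nonlinear Multiobjective Optimization*. Kluwer.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
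- Y. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- G. Pisier (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.*
- G. Pisier (2016). *Martingales in Banach Spaces*. Cambridge University Press.
- A. Shafiei, V. Kungurtsev and J. Marecek (2021). Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407.
- H. Sherali and A. Soyster (1983). Preemptive and nonpreemptive multi-objective programming: relationship and counterexamples. *J. Optim. Theory Appl.*
- N. Srebro, K. Sridharan and A. Tewari (2011). On the universality of online mirror descent. *NeurIPS*.
- P. Tseng (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- J. Wang, X. Shi and R. Jiang (2024). Near-optimal convex simple bilevel optimization with a bisection method. *AISTATS*.
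- B. Woodworth and N. Srebro (2017). Lower bound for randomized first order convex optimization. arXiv:1709.03594.
- H. Zhang, L. Chen, J. Xu and J. Zhang (2024). Functionally constrained algorithm solves convex simple bilevel problems. *NeurIPS*; arXiv:2409.06530.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

For $2\le j\le k$, let $b_j=\max\{-\tau_j,0\}$. On $\mathcal Z$, the $j$-th constraint is equivalent to $\xi_j\ge b_j$. Also $b_j\le h$, because $\tau_j\ge v_j\ge-h$. Put

$$s_j=\tau_1-H^*-\sum_{i=2}^jw_ib_i.$$

Since $\mathcal Z_j$ is nonempty, $s_j\ge0$. We show by induction that $s_j\le w_j\epsilon$. For $j=1$ this follows from $v_1=H^*$ and $w_1=1$.

Suppose that $j<k$ and $s_j\le w_j\epsilon=w_{j+1}h$. Consider the point with $\xi_i=b_i$ for $i\le j$, with $\xi_{j+1}=s_j/w_{j+1}\in[0,h]$, with all later $\xi_i$ equal to zero, and with $H(\zeta)=H^*$. At this point $f_1=\tau_1$, so it lies in $\mathcal Z_j$. Hence $v_{j+1}\le-s_j/w_{j+1}$. Admissibility gives $b_{j+1}\ge s_j/w_{j+1}-\epsilon$, which says that $s_{j+1}\le w_{j+1}\epsilon$.

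Finally, for $x\in\mathcal Z_k$,

$$\tau_1-f_1(x)+H(\zeta)-H^*=\tau_1-H^*-\sum_{j=2}^kw_j\xi_j\le s_k\le w_k\epsilon=\Delta.$$

Both terms in the statement are nonnegative on $\mathcal Z_k$, and the margin is attained on $\mathcal Z_k$. ∎

### A.2 Proof of Theorem 4.1

**Parameters.** Let $k$ attain the maximum that defines $\kappa$. Thus $k\le m$, and $k\le m-2$ in the weak case. Since $\kappa\ge c/\epsilon\ge1$, we have $\epsilon\sqrt k\le c$. Put $h=1/(2\sqrt k)$. Then $\epsilon/h\le1/4$ and

$$\Delta\le(2\epsilon\sqrt k)^k=2^{-14k}/\kappa\le2^{-14}/\kappa.\tag{5}$$

Let $N=\lfloor\kappa^2\rfloor$ in the Lipschitz case and $N=\lfloor\kappa^{1/2}\rfloor$ in the smooth case. Set

$$\nu=\frac1{8\sqrt N},\qquad\eta=\frac{\nu}{4N},\qquad\rho=\frac\eta8,\qquad B=\lceil10N^2/\eta^2\rceil.$$

Let $\mathcal Y=\{(y,z)\in\mathbb R\times\mathbb R^{NB}:|y|\le1/4,\ \|z\|\le1/4\}$. The squared diameter of $\mathcal Z=[0,h]^{k-1}\times\mathcal Y$ is at most $3/4$.

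**The random instance.** Split the coordinates of $z$ into $N$ blocks of size $B$. Independently, let $u_i$ be a uniformly random standard basis vector from block $i$, and let $b$ be a uniformly random sign. Define

$$P_b(y,z)=\max\Big\{\max_{i\le N}\big(\langle u_i,z\rangle-i\eta\big),\ -\nu(1+by)\Big\}.$$

For a convex $1$-Lipschitz function $P$, write $P^\rho(\zeta)=\min_{\zeta'}\{P(\zeta')+\|\zeta-\zeta'\|^2/(2\rho)\}$ for its Moreau envelope. The envelope is convex, $1$-Lipschitz and $(1/\rho)$-smooth, and the minimizing $\zeta'$ is within distance $\rho$ of $\zeta$. So if two such functions agree on a ball of radius $2\rho$, their envelopes agree on the concentric ball of radius $\rho$.

In the Lipschitz case take $H=\lambda P_b$ with $\lambda=1/2$. In the smooth case take $H=\lambda P_b^\rho$ with $\lambda=\rho$. Define $f_1,\dots,f_k$ by (4). In the weak case add $f_{k+1}=y$ and $f_{k+2}=-y$. All remaining objectives are zero.

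The function $H$ is $1/2$-Lipschitz, it is $1$-smooth in the smooth case, and $\sum_{j\ge2}w_j\le1/3$. The required assumptions therefore hold. The oracle returns subgradients of minimum norm, so its answer depends only on the objectives near the query.

**A solution reveals $b$.** Let $z^*=-2\nu\sum_iu_i$, which has norm $1/4$. At $(b/4,z^*)$ the last piece of $P_b$ equals $-5\nu/4$, and all other pieces are at most $-2\nu$. Hence $P_b$ equals its last piece within distance $2\rho$ of this point, and it is at least that piece everywhere. The envelope of an affine function differs from it by a constant. In both cases we obtain

$$H(y,z)-H^*\ge H(y,z)-H(b/4,z^*)\ge\lambda\nu\,(1/4-by).$$

The product $\lambda\nu$ equals $1/(16\sqrt N)$ in the Lipschitz case and $2^{-11}/N^2$ in the smooth case. By (5), it is at least $8\Delta$ in both. Lemma 4.1 now gives, for every $\epsilon$-admissible $\tau$,

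$$by\ge1/8\quad\text{on }\mathcal Z_k.\tag{6}$$

Thus every $\epsilon$-optimal point has $by>0$. In the weak case, one of $f_{k+1},f_{k+2}$ equals $-by$. By (6), the value $v_j$ of that level is at most $-1/8$. Every $\epsilon$-weak optimal point therefore has $by\ge1/8-\epsilon>0$.

**The queries do not reveal $b$.** We may assume that the algorithm makes exactly $N$ calls. Consider an auxiliary run in which call $t$ is answered with $P_b$ replaced by

$$Q_t(y,z)=\max_{i\le t}\big(\langle u_i,z\rangle-i\eta\big).$$

The output of this run is independent of $b$. The $z$-component $z_t$ of its $t$-th query depends only on the seed and $u_1,\dots,u_{t-1}$.

At most $1/\eta^2$ coordinates of $z_t$ exceed $\eta/4$ in absolute value. By a union bound, the event

$$E=\{\,|\langle u_i,z_t\rangle|\le\eta/4\ \text{ for all }1\le t\le i\le N\,\}$$

has probability at least $1-N^2/(\eta^2B)\ge9/10$.

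Suppose $E$ holds, and consider the $t$-th query. Piece $t$ is at least $-t\eta-\eta/4$. Every piece $i>t$ is at most $-t\eta-3\eta/4$. The last piece is at most $-3\nu/4=-3N\eta$. So all pieces missing from $Q_t$ lie at least $\eta/2$ below piece $t$. Since every piece is $1$-Lipschitz, $P_b=Q_t$ within distance $\eta/4=2\rho$ of the query.

By induction on $t$, the true run and the auxiliary run coincide on $E$. The true output therefore has $by>0$ with probability at most $1/2+1/10$. Hence the algorithm fails with probability at least $2/5$ on some fixed instance. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $\omega_k=\min_{\mathcal Z_k}\omega$ and $d_k=\omega_k-\omega_{k-1}$. The sets $\mathcal Z_k$ are nested, so

$$d_k\ge0,\qquad\sum_kd_k\le K.\tag{7}$$

Every $S_i$ contains $u$ and is therefore nonempty. Step 3 terminates, because each unsuccessful trial raises $\omega(y_i)$ by more than $1$. At both kinds of level, $\hat v+\epsilon/4\le\tau_k\le\hat v+3\epsilon/4$. Together with $v_k\le\hat v\le v_k+\epsilon/8$, this gives the stated range for $\tau_k$.

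**Invariants.** We claim that after level $k$,

$$0<\gamma\le r,\qquad f_j(\bar x)\le\tau_j-\gamma\ \ (j\le k),\qquad\omega(\bar x)\le\omega_k+2.\tag{8}$$

These hold for $k=0$. An idle level preserves them, by the test in Step 2 and because $\omega_k\ge\omega_{k-1}$.

At an active level, let $\bar x,\gamma$ denote the old values, and let $\bar x'=(1-\theta)y+\theta\bar x$. Note that $0<\theta<1$ and $\mathcal Z_k=S_i$. Since $y\in\mathcal Z_{k-1}$, convexity gives $f_j(\bar x')\le\tau_j-\theta\gamma$ for $j<k$. For the new objective,

$$f_k(\bar x')\le t_{i+1}+\theta\|\bar x-y\|=t_i-\theta(r+\epsilon)\le\tau_k-\theta\gamma.$$

The stopping rule gives $\omega(y)\le\omega(y_i)+1\le\omega_k+3/2$. Also $\omega(\bar x)\le\omega_{k-1}+2$. By convexity, $\omega(\bar x')\le\omega_k+2$. This proves (8) and part 1.

**The loss at an active level.** If $i\ge1$, the unsuccessful trials give

$$\omega_k+1/2\ge\omega(y_i)>\omega(y_0)+i\ge\omega_{k-1}+i.$$

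Hence, whether or not $i\ge1$,

$$i\le2d_k.\tag{9}$$

The points $\bar x$ and $y$ have potential at most $\omega_{k-1}+d_k+2$. Their midpoint lies in $\mathcal Z_{k-1}$, so its potential is at least $\omega_{k-1}$. Definition 5.1 yields

$$\|\bar x-y\|\le r(d_k+2).\tag{10}$$

Since $t_i-t_{i+1}=2^{-i}\epsilon/8$, inequalities (9) and (10) give

$$\theta\ge\frac{4^{-d_k}\,\epsilon}{8\,(r(d_k+3)+\epsilon)}\ge\frac{4^{-d_k}e^{-d_k/3}}{8+24r/\epsilon}\ge\frac{e^{-2d_k}}{8+24r/\epsilon}.$$

Multiplying over the active levels and using (7) proves part 2.

**The number of active levels.** At an active level, $f_k(\bar x)>\hat v+3\epsilon/4-r$, while $f_k(y)\le t_1=\hat v+3\epsilon/8$. If $r\le\epsilon/12$, the Lipschitz property gives $\|\bar x-y\|>3\epsilon/8-r\ge3r$. Then (10) forces $d_k>1$, and (7) proves part 3. ∎

### B.2 Proof of Lemma 5.1

Let $\delta=\alpha\beta/3$, $g^*=\min_Fg_0$ and $\psi_t=\max\{g_0-t,g_1,\dots,g_l\}$.

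**Inner solver.** We need to minimize $\psi_t$ over $\mathcal Z$ to accuracy $\delta/2$. In setting (a), the projected subgradient method does so in $O(\delta^{-2})$ calls (Bubeck, 2015, Theorem 3.2).

In setting (b) we use Nesterov's method for a maximum of smooth functions, in a form that queries only points of $\mathcal Z$ (cf. Tseng, 2008). Let $\ell(\cdot\,;y)$ be the maximum of the linearizations at $y$ of the components of $\psi_t$. With $a_i=2/(i+2)$ and $x_0=z_0\in\mathcal Z$, iterate

$$y_i=(1-a_i)x_i+a_iz_i,\qquad z_{i+1}=\arg\min_{z\in\mathcal Z}\big\{\ell(z;y_i)+a_i\|z-z_i\|^2\big\},\qquad x_{i+1}=(1-a_i)x_i+a_iz_{i+1}.$$

Smoothness and convexity of each component give

$$\psi_t(x_{i+1})\le(1-a_i)\psi_t(x_i)+a_i\big(\ell(z_{i+1};y_i)+a_i\|z_{i+1}-z_i\|^2\big).$$

Let $x^*$ minimize $\psi_t$ on $\mathcal Z$, and put $e_i=\psi_t(x_i)-\psi_t(x^*)$. Strong convexity of the problem that defines $z_{i+1}$ implies

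$$e_{i+1}\le(1-a_i)e_i+a_i^2\big(\|z_i-x^*\|^2-\|z_{i+1}-x^*\|^2\big).$$

Divide by $a_i^2$ and sum, using $a_0=1$ and $(1-a_i)/a_i^2\le1/a_{i-1}^2$. This gives $e_N\le4/(N+1)^2$, so $O(\delta^{-1/2})$ calls suffice.

**Bisection.** We maintain an interval $[t_-,t_+]$ and a point $x\in\mathcal Z$ with $t_-\le g^*$ and $\psi_{t_+}(x)\le\delta/2$. Initially $x=s$, $t_+=g_0(s)$ and $t_-=g_0(s)-2$.

At the midpoint $t$, run the inner solver to obtain $x'$. If $\psi_t(x')\le\delta/2$, set $t_+=t$ and $x=x'$. Otherwise $\min_{\mathcal Z}\psi_t>0$, so $t<g^*$, and we set $t_-=t$. After $O(\log(2/\delta))$ rounds, $t_+-t_-\le\delta/2$. At that time $g_0(x)\le g^*+\delta$ and $g_j(x)\le\delta$ for $j\ge1$.

**Restoring feasibility.** Return $(1-\alpha/3)x+(\alpha/3)s$. At this point each constraint is at most $\delta-\alpha\beta/3=0$, and $g_0$ is at most $g^*+\delta+2\alpha/3\le g^*+\alpha$. ∎

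### B.3 Proof of Theorem 5.2

**Accuracy of the subproblems.** Let $\bar x,\gamma$ be the values at the start of level $k$. Note that $\gamma\le r\le2$.

For Step 1, apply Lemma 5.1 with $g_0=f_k$, the constraints $f_j-\tau_j$ for $j<k$, and $s=\bar x$, $\beta=\gamma/2$, $\alpha=\epsilon/8$.

For Step 3, take $g_0=\|x-x_0\|^2$ and $\alpha=1/(2K)$, and add the constraint $f_k-t_i$. The point $s=(1-\epsilon/8)u+(\epsilon/8)\bar x$ has slack $\epsilon\gamma/8$ in the old constraints. It also satisfies $f_k(s)\le\hat v+\epsilon/8\le t_i-\epsilon/8$. So we may take $\beta=\epsilon\gamma/16$.

Every subproblem at level $k$ therefore costs $O(T(\delta_k))$ calls, where $\delta_k=\epsilon\gamma/(96K)$.

**A lower bound on $\delta_k$.** Put $\Lambda=250/(\epsilon\sqrt K)$. Since $\epsilon\sqrt K\le25$, we have $8+24r/\epsilon\le\Lambda$. There are two cases.

- If $K=m$, at most $K-1$ active levels precede level $k$. Theorem 5.1 gives $\epsilon\gamma\ge(500/K)\,e^{-2K}\Lambda^{-K}$.
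- If $K=\lceil576/\epsilon^2\rceil$, then $r\le\epsilon/12$, so at most $K$ levels are ever active. Since $\epsilon\ge24/\sqrt K$, Theorem 5.1 gives $\epsilon\gamma\ge(48/K)\,e^{-2K}\Lambda^{-K}$.

Using $2K^2\le4^K$ and $1000e^2<2^{13}$, we obtain in both cases

$$\delta_k\ge(4e^2\Lambda)^{-K}\ge\big(\epsilon\sqrt K/C\big)^K.\tag{11}$$

The final slack is at least $r\,e^{-2K}\Lambda^{-K}$, which is also at least the right side of (11).

**Counting subproblems.** Each level solves one subproblem in Step 1, and an active level solves $i+2$ more. In part 1, by (7) and (9), the total is at most $m+4K\le5m$. Since $K\le m$, the right side of (11) is at least $1/\kappa$. This proves part 1.

In part 2, each level solves at most $2K+3$ subproblems, and (11) gives $\delta_k\ge(24/C)^K=\exp(-O(1/\epsilon^2))$. The anchor moves only at active levels, of which there are at most $K$. ∎

### B.4 Proof of Corollary 5.1

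For part 1, run the algorithm as in part 2 of Theorem 5.2, and let $\tau,\bar x,\gamma$ be the final values. We have $\gamma\le\tau_1-v_1\le1$. Put $\delta=\epsilon\gamma/16$, which is $\exp(-O(1/\epsilon^2))$ by Theorem 5.1.

Suppose $|\tilde f_k-f_k|\le\delta$ on $\mathcal Z$ for all $k$. Define $\tilde v_k$ and $\tilde{\mathcal Z}_k$ by (2) with the same thresholds. Since $\delta\le\gamma$, we have $\bar x\in\tilde{\mathcal Z}_m$, and hence $\tilde v_k\le\tau_k$.

If $x\in\tilde{\mathcal Z}_{k-1}$, then $f_j(x)\le\tau_j+\delta$ for $j<k$. By convexity, $(1-\epsilon/16)x+(\epsilon/16)\bar x\in\mathcal Z_{k-1}$. Therefore

$$v_k\le f_k(x)+\epsilon/16\le\tilde f_k(x)+\epsilon/8.$$

It follows that $\tau_k\le v_k+7\epsilon/8\le\tilde v_k+\epsilon$. Thus $\tau$ is $\epsilon$-admissible for the perturbed objectives, and $\bar x$ is $\epsilon$-optimal for them.

For part 2, use (4) with $k=\lfloor1/(64\epsilon^2)\rfloor$, $h=1/(2\sqrt k)$, $\mathcal Y=[-1/4,1/4]$ and $H(y)=-8\Delta by$ for $b=\pm1$. Add $f_{k+1}=y$, $f_{k+2}=-y$ and zero objectives. Here $\epsilon/h\le1/4$ and $\Delta\le4^{-k}$, so Assumption 3.1 holds, and the two instances differ by at most $4\Delta$. Lemma 4.1 gives (6). As in Appendix A.2, every $\epsilon$-weak optimal solution has $by>0$, so no point solves both instances. ∎

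## Appendix C. Proofs for Section 6

We use two classical results; see Pisier (2016) for both.

**Renorming (Enflo, 1972; Pisier, 1975).** If $X$ is super-reflexive, there are $q\ge2$, $\mu>0$ and an equivalent norm $|\cdot|\le\|\cdot\|$ such that

$$\Big|\frac{x+y}2\Big|^q+\mu\|x-y\|^q\le\frac{|x|^q+|y|^q}2\qquad\text{for all }x,y\in X.\tag{12}$$

In $\ell_p$ with $1<p<\infty$, the original norm satisfies (12) with $q=\max\{2,p\}$ (see Ball, Carlen and Lieb, 1994).

**Triangular arrays (James, 1972).** If $X$ is not super-reflexive, then for every $n$ there are $x_1,\dots,x_n$ in the unit ball of $X$ and $\phi_1,\dots,\phi_n$ in the unit ball of $X^*$ such that $\phi_j(x_i)=1/2$ for $j\le i$ and $\phi_j(x_i)=0$ for $j>i$.

### C.1 Super-reflexive spaces

Take $K=(12/\epsilon)^q/\mu$ and $\omega(x)=K|x-x_0|^q$ with $x_0\in\mathcal Z$. Then $0\le\omega\le K$ on $\mathcal Z$. By (12),

$$\frac{\omega(x)+\omega(y)}2-\omega\Big(\frac{x+y}2\Big)\ge\Big(\frac{12\|x-y\|}\epsilon\Big)^q.$$

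Hence $\omega$ is a $(K,\epsilon/12)$-potential. With fixed selections in Steps 1 and 3, Algorithm 1 is an online rule. Theorem 5.1 gives

$$\gamma_X(\epsilon)\ge\frac{\epsilon}{12}\,(10e^2)^{-K}=\exp\big(-O(\epsilon^{-q})\big).$$

This proves sufficiency in part 1 of Theorem 6.1, and the lower bound on the margin in part 2.

### C.2 Spaces that are not super-reflexive

Fix $\epsilon\le1/24$ and $m\ge1$, and let $n=(2^m+1)^m$. Take a triangular array of length $n$, and let $\mathcal Z$ be the convex hull of the points $x_i/2$. Its diameter is at most $1$.

For $\psi:\{1,\dots,n\}\to\mathbb R$, the affine function

$$f_\psi(x)=\psi(1)+4\sum_{j=2}^n\big(\psi(j)-\psi(j-1)\big)\phi_j(x)$$

satisfies $f_\psi(x_i/2)=\psi(i)$. It is $1$-Lipschitz if the total variation of $\psi$ is at most $1/4$.

Fix an online rule that produces $\epsilon$-admissible thresholds. We construct nested intervals $I_0=\{1,\dots,n\}\supset I_1\supset\dots\supset I_m$ such that $x_i/2\in\mathcal Z_k$ for all $i\in I_k$.

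Given $I_{k-1}$, split it into $2^m+1$ consecutive equal blocks, numbered $s=0,\dots,2^m$. Let $\psi_k$ equal $s\epsilon2^{-m}$ on block $s$ and $1/8$ outside $I_{k-1}$. Its total variation is at most $1/4$. Present $f_k=f_{\psi_k}$ to the rule.

Since $\psi_k\ge0$ and the points of block $0$ lie in $\mathcal Z_{k-1}$, we have $v_k=0$. The rule must therefore choose $\tau_k\in[0,\epsilon]$. Let $I_k$ be the block numbered $\lfloor2^m\tau_k/\epsilon\rfloor$. Then

$$-\epsilon2^{-m}\le\psi_k(i)-\tau_k\le0\qquad(i\in I_k),$$

and the construction continues.

We now bound $\Psi(i)=\sum_{k=1}^m2^{-k}(\psi_k(i)-\tau_k)$ from below. Let $l$ be the largest index with $i\in I_l$.

- The terms with $k\le l$ sum to at least $-\epsilon2^{-m}$.
- The term $k=l+1$, if present, is at least $-\epsilon2^{-l-1}$.
- Each term with $k\ge l+2$ is at least $2^{-k}(1/8-\epsilon)\ge\epsilon2^{1-k}$.

If $l+2\le m$, the term $k=l+2$ compensates for the term $k=l+1$. Otherwise the latter is absent or at least $-\epsilon2^{-m}$. In all cases $\Psi(i)\ge-2\epsilon2^{-m}$.

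The objectives are affine, so $\sum_k2^{-k}(\tau_k-f_k(x))\le2\epsilon2^{-m}$ for every $x\in\mathcal Z$. The weights sum to at least $1/2$, so the margin is at most $4\epsilon2^{-m}$. Since $m$ was arbitrary, $\gamma_X(\epsilon)=0$. This completes part 1.

### C.3 The upper bound on the margin in $\ell_p$

Let $q=\max\{2,p\}$ and $d=\lfloor(2\epsilon)^{-q}\rfloor$. Use (4) with $k=d+1$, $h=2\epsilon$ and $\mathcal Y$ a single point. The cube $[0,h]^d$ has $\ell_q$-diameter at most $1$. The objectives are $1$-Lipschitz for the $\ell_\infty$ norm, because $\sum_{j\ge2}w_j\le1$. By Lemma 4.1, every $\epsilon$-admissible choice of thresholds has margin at most $\epsilon2^{-d}$.

For $p\ge2$, this is already an instance in $\ell_p$. For $p<2$, map $\xi$ to $\sum_j\xi_jR_j$, where the $R_j$ are the coordinate functions on $\{\pm1\}^d$ with the uniform measure. The space $L_p(\{\pm1\}^d)$ embeds isometrically in $\ell_p$, and

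$$\|\xi\|_\infty\le\Big\|\sum_j\xi_jR_j\Big\|_{L_p}\le\|\xi\|_2.$$

So the image of the cube has diameter at most $1$, and the objectives remain $1$-Lipschitz. In both cases $\gamma_{\ell_p}(\epsilon)\le\epsilon2^{-d}=\exp(-\Omega(\epsilon^{-q}))$, which completes part 2. ∎
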